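\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cind}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\title{Gaussian Covariance Faithful Trees by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance graph of a Gaussian vector joins two variables when they are correlated. The distribution is faithful to this graph if its conditional independences are exactly those given by separation. Malouche and Rajaratnam showed that faithfulness is automatic when the graph is a tree or a forest. We give a short, self-contained proof of their theorem. A least squares residual is a combination of a connected set of variables. In a forest, any other variable is correlated with at most one member of that set, so its covariance with the residual has at most one nonzero term and no cancellation is possible. This observation gives both directions of the theorem. The proof uses no determinants, matrix inverses, induction or conditional independence axioms, and it allows the covariance matrix to be singular.
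\end{abstract}

\section{Introduction}

Let $V$ be a finite set and let $\bX=(X_v,\,v\in V)'$ be a random vector with distribution $P$. Its \emph{covariance graph} $G_0=(V,E_0)$ has an edge between distinct vertices $u$ and $v$ exactly when $X_u$ and $X_v$ are dependent. Its \emph{concentration graph} is defined in the same way, using dependence given all the other variables. For $A\subseteq V$ write $\bX_A=(X_v,\,v\in A)'$. The distribution is \emph{covariance faithful} to $G_0$ if, for every partition of $V$ into four possibly empty sets $A,B,C,S$,
\begin{equation}\label{faith}
S\text{ separates }A\text{ and }B\text{ in }G_0
\iff \bX_A\cind\bX_B\mid\bX_C .
\end{equation}
The forward implication is the \emph{covariance global Markov property} (see \citet{Kauermann}). The converse can fail for Gaussian distributions, because contributions from different paths may cancel. \citet[Theorem 3]{MR} proved that (\ref{faith}) holds for every nonsingular Gaussian distribution whose covariance graph is a forest. The corresponding theorem for concentration trees is due to \citet{Becker}.

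Several routes to the covariance theorem are known. The original proof expands entries of inverse covariance matrices into paths and principal minors, by a formula of \citet{JW}. \citet{Pena} derives a more general criterion for dependence by induction on the length of a path, using graphoid axioms and weak transitivity. Both arguments take the global Markov property as an input. \citet{MRR} use duality to reduce the theorem to that of \citet{Becker}, whose proof is a minimal counterexample argument with conditional independence axioms. After dualizing, one can instead change the signs of the variables to obtain a totally positive distribution \citep[Section 5]{LUZ} and apply the faithfulness theorem of \citet{Fallat}. In related work, \citet{RX} find the sign pattern of the inverse of a nonnegative, positive definite tree matrix by induction and block inversion.

The proof in this paper needs none of these results. Its only inputs are orthogonal projection and the fact that uncorrelated, jointly Gaussian vectors are independent. The global Markov property for forests comes out of the same argument.

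The underlying idea has a precedent in combinatorial matrix theory. \citet[proof of Theorem 3.5]{Barioli} show that, for a null vector of a positive semidefinite matrix, no vertex outside the support has exactly one neighbour in a component of the support. They use this to recover the fact that such a matrix has nullity at most one when its graph is a tree. Obtaining a connected support from a minimal one is also a known device (see \citet{Holst}). What we add is the application of these ideas to a regression residual, which settles faithfulness directly.

Sections 2 and 3 recall textbook facts on forests and Gaussian regression, with proofs. Section 4 proves the theorem, and Section 5 concludes.

\section{Graph theory preliminaries}

Graphs are finite, simple and undirected, and the vertices of a path are distinct. A set of vertices is \emph{connected} if it induces a connected subgraph. A \emph{forest} is a graph without cycles, that is, a graph whose connected components are trees.

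\begin{lemma}\label{forest}
In a forest, a vertex $w$ outside a connected set $U$ has at most one neighbour in $U$.
\end{lemma}

\begin{proof}
A path in $U$ between two neighbours of $w$ would form a cycle with $w$.
\end{proof}

\begin{definition}
A set $S$ \emph{separates} $A$ and $B$ if every path from $A$ to $B$ meets $S$. A \emph{$C$-path} is a path whose interior vertices, if it has any, all lie in $C$.
\end{definition}

When $A,B,C,S$ partition the vertex set,
\begin{equation}\label{sep}
S\text{ separates }A\text{ and }B\iff\text{there is no $C$-path from $A$ to $B$}.
\end{equation}
Indeed, a $C$-path from $A$ to $B$ avoids $S$. Conversely, a shortest path from $A$ to $B$ among those avoiding $S$ has no interior vertex in $A\cup B$, so it is a $C$-path.

\section{Gaussian covariance graphs}

From now on $\bX$ is Gaussian with covariance matrix $\Sigma=(\sigma_{uv})$, which may be singular. Distinct vertices $u$ and $v$ are then adjacent in $G_0$ exactly when $\sigma_{uv}\neq0$. The mean plays no role, so we take it to be zero. We identify random variables that agree almost surely, so that covariance is an inner product on the linear span of the $X_v$.

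\begin{definition}
Fix $C\subseteq V$ and let $L_C$ be the linear span of $\{X_c:c\in C\}$. For $a\notin C$, the \emph{residual} $R_a$ is $X_a$ minus its orthogonal projection onto $L_C$.
\end{definition}

Thus $R_a$ is the unique element of least variance in $X_a+L_C$, and
\begin{equation}\label{normal}
\Cov(R_a,X_c)=0\qquad\text{for all }c\in C.
\end{equation}
The usual partial covariance criterion takes the following form.

\begin{proposition}\label{criterion}
For pairwise disjoint $A,B,C\subseteq V$,
\[
\bX_A\cind\bX_B\mid\bX_C\iff \Cov(R_a,X_b)=0\ \text{ for all }a\in A,\ b\in B.
\]
\end{proposition}

\begin{proof}
The vector $(R_v,\,v\in A\cup B)$ is jointly Gaussian with $\bX_C$, and hence independent of it by (\ref{normal}). Each $X_v-R_v$ is a function of $\bX_C$. So the conditional law of $\bX_{A\cup B}$ given $\bX_C$ is a translate of the law of this vector. Its $A$ and $B$ blocks are independent exactly when all the $\Cov(R_a,R_b)$ vanish, and $\Cov(R_a,R_b)=\Cov(R_a,X_b)$ by (\ref{normal}).
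\end{proof}

\section{Gaussian covariance faithful forests}

We first state the theorem. One lemma and an example precede its proof.

\begin{theorem}[\citealp{MR}, for nonsingular $\Sigma$]\label{main}
Let $P$ be a multivariate Gaussian distribution whose covariance graph $G_0$ is a forest. Then $P$ is covariance faithful to $G_0$.
\end{theorem}

The lemma holds for any covariance graph.

\begin{lemma}\label{support}
Let $C\subseteq V$ and $a\in V\setminus C$. Then $R_a=\sum_{u\in U}\beta_uX_u$, where $a\in U\subseteq C\cup\{a\}$, every $\beta_u$ is nonzero, and $U$ is connected in $G_0$.
\end{lemma}

\begin{proof}
Write $R_a=\sum_{u\in U}\beta_uX_u$ with $a\in U\subseteq C\cup\{a\}$ and $\beta_a=1$, using as few terms as possible. Then no $\beta_u$ is zero. If $U$ were disconnected, we could delete the terms outside the component of $a$ in $U$. They are uncorrelated with the remaining terms, so the variance would not increase. The shorter sum lies in $X_a+L_C$, so it would still equal $R_a$, contrary to our choice.
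\end{proof}

\begin{example}
Let $V=\{1,2,3,4\}$ and $C=\{2,3\}$. For $t\in\{0,-\frac13\}$ take the positive definite matrix
\[
\Sigma=\begin{pmatrix}2&1&0&t\\1&2&1&0\\0&1&2&1\\t&0&1&2\end{pmatrix}.
\]
Then $R_1=X_1-\frac23X_2+\frac13X_3$, so $U=\{1,2,3\}$ and $\Cov(R_1,X_4)=t+\frac13$. If $t=0$, the graph is a path. Vertex $4$ has one neighbour in $U$, and $X_1$ and $X_4$ are dependent given $\bX_C$. If $t=-\frac13$, the graph is a cycle. Vertex $4$ has two neighbours in $U$, their contributions cancel, and faithfulness fails.
\end{example}

\begin{proof}[Proof of Theorem \ref{main}]
Let $A,B,C,S$ partition $V$. By (\ref{sep}) and Proposition \ref{criterion}, it suffices to show, for $a\in A$ and $b\in B$, that $\Cov(R_a,X_b)\ne0$ if and only if there is a $C$-path from $a$ to $b$.

Write $R_a$ as in Lemma \ref{support}, and note that $b\notin U$. For any $w\notin U$, the sum
\[
\Cov(R_a,X_w)=\sum_{u\in U}\beta_u\sigma_{uw}
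\]
has one nonzero term for each neighbour of $w$ in $U$. By Lemma \ref{forest} there is at most one such neighbour. Hence, for $w\notin U$,
\begin{equation}\label{key}
\Cov(R_a,X_w)\neq0\iff w\text{ has a neighbour in }U.
\end{equation}

If $\Cov(R_a,X_b)\ne0$, then $b$ has a neighbour in the connected set $U\subseteq C\cup\{a\}$, which gives a $C$-path from $a$ to $b$.

Conversely, given a $C$-path from $a$ to $b$, let $w$ be its first vertex outside $U$. Then $\Cov(R_a,X_w)\neq0$ by (\ref{key}). So $w\notin C$ by (\ref{normal}), and therefore $w=b$.
\end{proof}

\begin{remark}
The same argument gives the Gaussian case of the criterion of \citet{Pena}: in an arbitrary covariance graph, if exactly one $C$-path joins $a$ to $b$, then $X_a$ and $X_b$ are dependent given $\bX_C$. Let $w$ be the first vertex of that path outside $U$, and let $u$ be its predecessor. If $w$ had a second neighbour $u'\in U$, we could walk within $U$ from $a$ to $u'$, step to $w$, and follow the path to $b$. This walk avoids the edge $uw$, so it would contain a second $C$-path from $a$ to $b$. Hence $\Cov(R_a,X_w)=\beta_u\sigma_{uw}\ne0$, and $w=b$ as before.
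\end{remark}

\begin{remark}
The Gaussian theorem of \citet{Becker} follows by running the reduction of \citet{MRR} backwards. Suppose that $\Sigma$ is nonsingular, and let $\bY\sim\mathcal N(0,\Sigma^{-1})$. Gaussian duality \citep[Lemma 1]{LM} states that, for every partition $A,B,C,S$ of $V$,
\[
\bX_A\cind\bX_B\mid\bX_S\iff\bY_A\cind\bY_B\mid\bY_C.
\]
In particular, the concentration graph $G$ of $\bX$ is the covariance graph of $\bY$. If $G$ is a forest, Theorem \ref{main} applied to $\bY$ shows that $\bX_A\cind\bX_B\mid\bX_S$ exactly when $S$ separates $A$ and $B$ in $G$.
\end{remark}

\section{Conclusion}

Faithfulness of Gaussian covariance forests comes from two facts: a residual has connected support, and a vertex of a forest has at most one neighbour in a connected set not containing it. Normality serves only to turn vanishing covariances into independence. For any square integrable vector whose nonzero covariances form a forest, the same proof shows that the partial covariance of $X_a$ and $X_b$ given $\bX_C$ is nonzero exactly when a $C$-path joins $a$ to $b$.

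\end{document}
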